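\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,scale={0.74,0.78}]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\p}{\mathrm P}
\newcommand{\dd}{\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfu}{\mathbf u}
\newcommand{\bfs}{\mathbf s}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dis}{\mathsf d}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
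\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title[The price of small observation noise]{The price of small observation noise in the optimal control of pure jump Markov processes with finitely many observation levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a discounted control problem for a pure jump Markov process $X$ on a complete and separable metric space, with bounded rates and bounded cost. The controller observes $\int_0^t h(X_s)\,\dd s+\eps W_t$, where $W$ is a Brownian motion and $h$ takes values in a fixed finite set $O\subset\R^d$. We find the exact order, as $\eps\to0$, of the largest possible excess of the optimal cost over that of the problem with noise-free partial observation $h(X)$. With at most $m\ge2$ actions this order is $\min\{m^{1/3}\kappa^{2/3},\kappa^{1/2}\}$, where $\kappa=\eps^2/\log(1/\eps)$ if $O$ is in convex position and $\kappa=\eps^2$ otherwise. The constants do not depend on the state space or on $m$. For a fixed finite action set the worst-case exponent is therefore $4/3$, whereas in filtering it is $2$. The exponent $4/3$ occurs in every finite-action problem with a singular arc that satisfies a quadratic growth condition and along which it matters which action caused an observed jump. A four-state chain is an example. The same chain shows that the noise-free problem may have no optimal relaxed control.
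\end{abstract}

\maketitle

\noindent\textbf{Keywords:} partial observation control problem, noise-free observation, small noise, pure jump processes, relaxed controls, change-point detection.

\noindent\textbf{AMS 2020:} 93E20, 93E11, 60J76, 49J45

\section{Introduction}

This paper compares two control problems for the same pure jump Markov process $X$. The process takes values in a complete and separable metric space $I$ and has initial law $\mu$. A control $\bfu=(u_t)_{t\ge0}$, with values in the probability measures on a compact action space $U$, acts on its bounded jump rates. The controller minimizes
\begin{equation}\label{eq:cost}
\E\int_0^\infty e^{-\beta t}\int_U f(X_t,a)\,u_t(\dd a)\,\dd t ,
\end{equation}
where $0\le f\le1$, and learns about $X$ through a map $h$ from $I$ into a finite set $O\subset\R^d$. In the \emph{noise-free problem} the control is predictable with respect to $Y_t=h(X_t)$. In the \emph{noisy problem} it is predictable with respect to
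\begin{equation}\label{eq:Z}
Z_t=\int_0^t h(X_s)\,\dd s+\eps W_t ,
\end{equation}
where $W$ is a standard Brownian motion in $\R^d$. We call the two optimal costs $V(\mu)$ and $V^\eps(\mu)$. Since $h$ need not be injective, both are problems with partial observation.

The noise-free problem was formulated on general state spaces by Calvia \cite{calvia}, after the finite-state works \cite{calvia:mc,cf13}. Its filter is piecewise deterministic, so that dynamic programming reduces to deterministic control between the jumps of $Y$. The noisy problem is the classical one. For finite $I$ it is the control of the Wonham filter, and it leads to a degenerate second order equation; see Confortola and Fuhrman \cite{cf26}. When a sensor is accurate but not exact, one would like to use the first model in place of the second. This raises the question of how large $V^\eps-V$ can be.

Filtering theory suggests an answer. For a finite chain and injective $h$, the optimal filtering error is of order $\eps^2\log(1/\eps)$, the time needed to detect a jump \cite{kl,kz,wonham}. We prove that $V^\eps-V$ is at most of this order when $h$ is injective, or when the control does not act on the observed jumps (Theorem~\ref{th:log}). In general it is much larger. Say that $O$ is in \emph{convex position} if none of its points lies in the convex hull of the others, and set
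\begin{equation}\label{eq:kappa}
\kappa=\kappa(\eps)=\begin{cases}\eps^2/\log(1/\eps)&\text{if $O$ is in convex position,}\\ \eps^2&\text{otherwise.}\end{cases}
\end{equation}
Our main result, Theorem~\ref{th:main}, states that for $|O|\ge2$ and small $\eps$
\begin{equation}\label{eq:main}
\sup\,\bigl[V^\eps(\mu)-V(\mu)\bigr]\;\asymp\;\min\bigl\{m^{1/3}\kappa^{2/3},\ \kappa^{1/2}\bigr\},\qquad 2\le m\le\infty .
\end{equation}
The supremum runs over all initial laws and all models with at most $m$ actions, for given $O$, given $\beta$ and a given bound on the rates. The constants depend only on these three data. No regularity in the state variable is assumed. For fixed finite $m$ the worst loss is thus of order $(\eps^2/\log(1/\eps))^{2/3}$ if $O=\{0,1\}$, and of order $\eps^{4/3}$ if $O=\{-1,0,1\}$. In each case one finite chain attains this order for all small $\eps$.

The mechanism is specific to controlled jumps under partial observation. Between observed jumps it may be best to alternate rapidly between actions. A controller who knows the exact time of a jump also knows which action was in force, and this may tell him where the process went. Noise blurs the jump time, so each change of action creates a small probability, of order $\kappa$, of attributing the jump to the wrong action. On the other hand, holding each action for a time $\delta$ costs up to $\min\{m\delta^2,\delta\}$. Minimizing $\kappa/\delta+\min\{m\delta^2,\delta\}$ gives \eqref{eq:main}. The logarithm in \eqref{eq:kappa} appears because the controller can postpone a switch until the noise gives unusually strong evidence that no jump has occurred. This is possible when the current level can be separated from all the others by a hyperplane.

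Theorem~\ref{th:singular} shows that the exponent $4/3$ is not tied to one example. It holds for every finite-action model that has a singular arc with quadratic growth, along which knowing the action behind a jump has positive value. The same mechanism affects the noise-free theory. A relaxed control hides the action behind a jump, while the ordinary controls that approximate it do not. As a result an optimal relaxed control need not exist, even with four states and two actions (Proposition~\ref{prop:example}). This corrects a conclusion of \cite{calvia}; see Remark~\ref{rem:calvia}.

We are not aware of an earlier rate for $V^\eps-V$ when the limit problem is itself partially observed. Nearly optimal controls for switching diffusions with small observation noise are constructed in \cite{zhang}, and continuity of optimal costs with respect to the observation channel is studied, in discrete time, in \cite{yl}. Several of our tools have a history. The statistic that times the switches is that of Shiryaev \cite{shiryaev} and Roberts \cite{roberts}, although we stop when it is small and not when it is large. First order rounding of relaxed controls is standard \cite{sbd}, and penalizing switches is a known way to regularize chattering \cite{cgpt}. Our rounding uses dithered quantization \cite{schuchman} and Goh's idea of treating the primitive of the control as the variable \cite{goh}. The exponent $2/3$ for the competition between a cost per switch and a squared primitive is familiar from the study of microstructure \cite{muller}. Here the data contain no switching cost: it is generated by the noise.

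The paper is organized as follows. Section~\ref{sec:form} formulates the two problems and gives two dynamic programming inequalities. Section~\ref{sec:upper} constructs controls for the noisy problem and proves the upper bounds. Section~\ref{sec:lower} proves a lower bound valid for every noisy control, applies it to singular arcs and to an explicit chain, and concludes with \eqref{eq:main}. Two technical proofs are given in the appendices.

\subsection{Notation}
We fix a finite set $O\subset\R^d$ with $|O|\ge2$, a discount factor $\beta>0$ and a rate bound $\Lambda\ge2$. Unless otherwise stated, the positive constants $c,C,C_0,C_1$ and those implicit in $O(\cdot)$ depend only on $(O,\beta,\Lambda)$. The same holds for the threshold in ``$\eps$ small'', and $\eps$ is always assumed small.

We write $\cM(I)$, $\cM_+(I)$, $\cP(I)$ for the finite signed, finite and probability measures on $I$, with the total variation norm $\|\cdot\|$, and $\rho(\phi)=\int\phi\,\dd\rho$. Operators act on measures from the right. As in \cite{calvia}, $\Delta_y$ is the set of probability measures carried by $h^{-1}(y)$, and $\Delta_e=\bigcup_{y\in O}\Delta_y$. Euclidean norms are denoted by $|\cdot|$.

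\section{The noise-free and the noisy control problems}\label{sec:form}

\subsection{Formulation}
A \emph{model} is a tuple $(I,U,h,\lambda,f)$ satisfying the following conditions.

\begin{assumption}\label{hp}\mbox{}
\begin{enumerate}[1.]
\item $I$ is a complete and separable metric space and $U$ is a compact metric space. The maps $h\colon I\to O$ and $f\colon I\times U\to[0,1]$ are measurable.
\item $\lambda$ is a transition kernel from $I\times U$ into $I$, with $\lambda(x,a,\{x\})=0$ and $\lambda(x,a,I)\le\Lambda$.
\item For each $x$, the map $a\mapsto\lambda(x,a,\cdot)$ is continuous in total variation.
\end{enumerate}
\end{assumption}

The last condition is void for finite $U$. For $2\le m\le\infty$, let $\mathfrak M_m$ be the class of models with at most $m$ actions; $\mathfrak M_\infty$ contains all models.

A \emph{noise-free control} is a $\cP(U)$-valued predictable functional of the path of $Y$. A \emph{noisy control} is such a functional of the path of $Z$. To construct the controlled process, take independently $X_0$ with law $\mu$, the Brownian motion $W$, and a Poisson clock of rate $\Lambda$ whose rings carry independent uniform marks. At a ring at time $t$, the mark is used to move $X$ according to the subprobability $\Lambda^{-1}\int_U\lambda(X_{t-},a,\cdot)\,u_t(\dd a)$; with the remaining probability $X$ does not move. Since $X$ is constant between rings, this defines $(X,Y,Z)$ path by path.

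Let $J(\mu,\bfu)$ and $J^\eps(\mu,\bfu)$ denote the cost \eqref{eq:cost} in the two problems. Both are integrals against $\mu$ of measurable functions with values in $[0,1/\beta]$. We extend them linearly to $\cM_+(I)$ and call $V$ and $V^\eps$ their infima over the respective controls. The \emph{loss} of the model is
\[
\cE^\eps=\sup_{\mu\in\cP(I)}\bigl[V^\eps(\mu)-V(\mu)\bigr]\le1/\beta .
\]

\begin{lemma}\label{lem:basic}
The functions $V$ and $V^\eps$ are positively homogeneous, superadditive and $\beta^{-1}$-Lipschitz on $\cM_+(I)$. Moreover $V\le V^\eps$, and $V(\rho)=\sum_{y\in O}V(\ind_{h^{-1}(y)}\rho)$.
\end{lemma}

\begin{proof}
The first assertion holds for any infimum of linear functionals of the above form. If the path of $W$ is frozen, a noisy control becomes a noise-free one, which gives $V\le V^\eps$. The last identity holds because a noise-free control can be chosen separately for each value of $Y_0$.
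\end{proof}

As an infimum of linear functionals, $V$ also satisfies Jensen's inequality $V(\int\rho_i\,\pi(\dd i))\ge\int V(\rho_i)\,\pi(\dd i)$ for positive measures $\pi$. The families to which we apply it lie in separable subspaces of $\cM(I)$, so they raise no measurability problem.

\subsection{Two dynamic programming inequalities}
For $a\in U$ define operators on $\cM(I)$, of norm at most $2\Lambda+\beta$, by
\begin{align*}
\rho A_a(\dd z)&=\int_I\ind_{h(z)=h(x)}\,\lambda(x,a,\dd z)\,\rho(\dd x)-\bigl(\beta+\lambda(z,a,I)\bigr)\rho(\dd z),\\
\rho B_a(\dd z)&=\int_I\ind_{h(z)\ne h(x)}\,\lambda(x,a,\dd z)\,\rho(\dd x).
\end{align*}
For $p\in\cP(U)$, let $A_p$ and $B_p$ be their averages. Suppose that $X_0$ has law $\nu\in\Delta_e$ and that a deterministic control $u$ is used up to the first jump time $\tau$ of $Y$. The forward equation of the process killed at $\tau$ shows that $\rho_t=e^{-\beta t}\p(\tau>t,\,X_t\in\cdot)$ satisfies
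\begin{equation}\label{eq:rho}
\dot\rho_t=\rho_tA_{u_t},\quad\rho_0=\nu,\qquad
\E\bigl[e^{-\beta\tau};\,\tau\in\dd t,\,X_\tau\in\cdot\,\bigr]=\rho_tB_{u_t}\,\dd t .
\end{equation}
After normalization, $\rho_t$ is the flow of the filter in \cite{calvia}. Set
\[
\cC(\rho,a)=\rho\bigl(f(\cdot,a)\bigr)+V(\rho B_a),\qquad
G(\nu,u)=\int_0^1\!\!\int_U\cC(\rho_t,a)\,u_t(\dd a)\,\dd t+V(\rho_1).
\]
The function $\cC(\cdot,a)$ is again an infimum of linear functionals, with Lipschitz constant at most $1+\Lambda/\beta$.

\begin{lemma}\label{lem:dp}
For $\nu\in\Delta_e$ we have $V(\nu)\ge\inf_uG(\nu,u)$, where the infimum is over measurable $u\colon[0,1]\to\cP(U)$.
\end{lemma}

\begin{proof}
Up to $\tau$, a noise-free control coincides with a deterministic $u$. Its continuation after a jump at a given time $t\le1$ is a noise-free control, and so is its continuation after time $1$ on $\{\tau>1\}$. By \eqref{eq:rho}, the expected cost incurred after $\tau\wedge1$ is at least $\int_0^1V(\rho_tB_{u_t})\,\dd t+V(\rho_1)$. Now apply Jensen's inequality to $V(\rho_tB_{u_t})$.
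\end{proof}

\begin{lemma}\label{lem:restart}
Fix $\mu\in\cP(I)$ and a noisy control. Let $\sigma$ be a bounded stopping time of $Z$, and let $K$ be a random variable with finitely many values, determined by the path of $Z$ up to $\sigma$. Then
\[
V^\eps(\mu)\le\E\int_0^\sigma e^{-\beta t}\int_Uf(X_t,a)\,u_t(\dd a)\,\dd t+\sum_kV^\eps(\mu_k),\qquad
\mu_k=\E\bigl[e^{-\beta\sigma};\,K=k,\,X_\sigma\in\cdot\,\bigr].
\]
\end{lemma}

\begin{proof}
On $\{K=k\}$, continue after $\sigma$ by applying to $Z_{\sigma+\cdot}-Z_\sigma$ a control $\bfu^k$ that is nearly optimal for $\mu_k$. By the strong Markov property of $W$ and of the marked clock, the cost after $\sigma$ is $\sum_kJ^\eps(\mu_k,\bfu^k)$.
\end{proof}

The following notation is used whenever the initial law belongs to $\Delta_y$. Let $\Theta=\{y'-y:y'\in O,\ y'\neq y\}$, and let $[\rho]_\theta$ be the restriction of $\rho$ to $h^{-1}(y+\theta)$. The normalized observation $\xi_t=(Z_t-yt)/\eps$ equals $W_t$ up to $\tau$. For $s\in\R$ and $\theta\in\Theta$ put $\xi^{s,\theta}_t=W_t+\theta\,(t-s^+)^+/\eps$; this is the observation produced by a single jump $\theta$ at time $s$. For $0\le s\le t$ put
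\[
L^\theta_{s,t}=\exp\Bigl\{\frac{\theta\cdot(W_t-W_s)}{\eps}-\frac{|\theta|^2(t-s)}{2\eps^2}\Bigr\}.
\]
By Girsanov's theorem, for $t\ge s^+$ the law of $\xi^{s,\theta}$ on $[0,t]$ has density $L^\theta_{s^+,t}$ with respect to that of $W$.

\section{Optimal control with small observation noise}\label{sec:upper}

We first replace a nearly optimal noise-free control by one with few switches. We then show how to execute it under noise, at a price $C\kappa$ per switch.

\subsection{Controls with few switches}

\begin{definition}
A \emph{$\delta$-schedule} is a sequence $\bfs=(a_j,s_j)_{j=1}^n$ of actions and durations $s_j\ge\delta$, whose total duration $T$ lies in $[1/2,3/2]$. With $t_j=s_1+\dots+s_j$, it prescribes $a_j$ on the $j$-th \emph{piece} $(t_{j-1},t_j]$. For $\nu\in\Delta_e$ and the corresponding solution $\rho$ of \eqref{eq:rho}, set
\[
\bar\rho_j=\int_{t_{j-1}}^{t_j}\rho_t\,\dd t,\qquad \bar G(\nu,\bfs)=\sum_{j=1}^n\cC(\bar\rho_j,a_j)+V(\rho_T).
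\]
\end{definition}

Thus $\bar G$ is the cost for a controller who learns the piece in which the first jump occurred, but not its exact time. Note that $n\le3/(2\delta)$. The next result is proved in Appendix~\ref{app:round}.

\begin{proposition}\label{prop:round}
Let $\nu\in\Delta_e$ and $0<\delta\le1/6$.
\begin{enumerate}[(i)]
\item There is a $\delta$-schedule with $\bar G(\nu,\bfs)\le V(\nu)+C\delta$.
\item If $|U|\le m$ and $m\delta\le1/6$, there is a $\delta$-schedule with $\bar G(\nu,\bfs)\le V(\nu)+Cm\delta^2$.
\end{enumerate}
\end{proposition}

\subsection{Detecting jumps and timing switches}
Let $g=C_1\eps^2\log(1/\eps)$, and let $\hat Y_k$ be a point of $O$ nearest to $(Z_{kg}-Z_{(k-1)g})/g$. Let $E_0$ be the event that, for some $k\le2/g$, the quantity $\eps|W_{kg}-W_{(k-1)g}|/g$ is at least half the minimal distance between points of $O$. By the Gaussian tail bound we can fix $C_1$ so that $\p(E_0)\le\eps^3$. Outside $E_0$, if $k\le 2/g$ and $Y$ is constant on $((k-1)g,kg)$, then $\hat Y_k$ equals this constant.

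\begin{lemma}\label{lem:initial}
We have $\cE^\eps\le\sup_{\nu\in\Delta_e}[V^\eps(\nu)-V(\nu)]+Cg$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:restart} with a constant action, $\sigma=g$ and $K=\hat Y_1$. The clock rings before $g$ with probability at most $\Lambda g$, so $\sum_y\|\mu_y-\ind_{h^{-1}(y)}\mu\|\le Cg$. Hence $V^\eps(\mu)\le\sum_yV^\eps(\ind_{h^{-1}(y)}\mu)+Cg$, and Lemma~\ref{lem:basic} gives the claim.
\end{proof}

These tests detect a jump within time $2g$. A finer rule is needed to avoid switching after a jump that has not yet been detected. Fix $y\in O$, put $w=\eps^{3/2}$, and define the functionals of the path $W$
\begin{equation}\label{eq:R}
R_t=\sum_{\theta\in\Theta}\Bigl(L^\theta_{0,t}+\int_0^tL^\theta_{s,t}\,\dd s\Bigr),\qquad
\zeta(W)=\inf\{t\in[0,w]:R_t\le C_0\kappa\},
\end{equation}
with $\inf\emptyset=\infty$. We shall also evaluate $\zeta$ on other continuous paths.

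\begin{lemma}\label{lem:zeta}
The constant $C_0$ can be chosen so that
\begin{enumerate}[(i)]
\item $\p(\zeta(W)=\infty)\le\eps^3$;
\item $\sum_{\theta\in\Theta}\int_{-2}^w\p\bigl(s\le\zeta(\xi^{s,\theta})<\infty\bigr)\,\dd s\le2C_0\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is proved in Appendix~\ref{app:zeta}. For (ii), write $\zeta=\zeta(W)$. By Girsanov's theorem and optional stopping, the integrand equals $\E[L^\theta_{s^+,\zeta};\,s\le\zeta<\infty]$. Integrating in $s$ and summing in $\theta$ gives at most $2\,\E[R_\zeta;\,\zeta<\infty]\le2C_0\kappa$.
\end{proof}

Let $T_1$ be the first ring of the clock and put $\chi=\E\,e^{-\beta(T_1\wedge1/2)}<1$.

\begin{proposition}\label{prop:stage}
For every $\nu\in\Delta_e$ and every $2w$-schedule $\bfs$ with $n$ pieces,
\[
V^\eps(\nu)\le\bar G(\nu,\bfs)+C(n\kappa+g)+\chi\,\cE^\eps .
\]
\end{proposition}

\begin{proof}
\textbf{The control.} Let $\nu\in\Delta_y$. For $1\le j<n$ put $b_j=t_j-\E[\zeta(W)\wedge w]$. The windows $[b_j,b_j+w]$ are disjoint and lie in $(0,T)$. For a continuous path $\phi$ let
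\[
\sigma_j(\phi)=b_j+\zeta(\phi_{b_j+\cdot}-\phi_{b_j}).
\]
Start with $a_1$, and pass from piece $j$ to piece $j+1$ just after $\sigma_j(\xi)$. Stop at the earliest time $\sigma$ among the following: the time $T$; a time $kg$ with $\hat Y_k\ne y$ (an \emph{alarm}); a time $b_j+w$ with $\sigma_j(\xi)=\infty$. Put $K=0$ if $\sigma=T$. Otherwise let $K=1+\#\{j:\sigma_j(\xi)<\sigma\}$, the index of the current piece. Let $\mu_k$ be as in Lemma~\ref{lem:restart}.

\smallskip\noindent\textbf{A comparison process.} Put $\sigma_j^\circ=\sigma_j(W)\wedge(b_j+w)=t_j+\eta_j$. The variables $\eta_1,\dots,\eta_{n-1}$ are independent, centered and bounded by $w$. Set $\eta_0=\eta_n=0$, $\sigma^\circ_0=0$ and $\sigma^\circ_n=T$. Build $X^\circ$ from the same initial state and marked clock as $X$, using $a_j$ on $(\sigma^\circ_{j-1},\sigma^\circ_j]$ and $a_n$ afterwards. This control depends on $W$ alone.

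Let $\tau$ be the first jump time of $h(X^\circ)$ and $\vartheta\in\Theta$ the jump. Put $\xi^\circ=\xi^{\tau,\vartheta}$, with $\xi^\circ=W$ if $\tau=\infty$, and $\sigma^\circ=\tau\wedge T$. Let $K^\circ=j$ if $\tau\in(\sigma^\circ_{j-1},\sigma^\circ_j]$, and $K^\circ=0$ if $\tau>T$. Define $\mu_k^\circ$ from $(\sigma^\circ,K^\circ,X^\circ)$ as $\mu_k$ is defined from $(\sigma,K,X)$.

\smallskip\noindent\textbf{The two processes agree.} Consider $E_0$ and the events
\begin{align*}
E_1&=\{T-2g\le\tau\le T\}\cup\{\tau\le T\text{ and the clock rings in }(\tau,\tau+2g]\},\\
E_2&=\{\sigma_j(W)=\infty\text{ for some }j\},\qquad
E_3=\{\tau\le\sigma_j(\xi^\circ)<\infty\text{ for some }j\}.
\end{align*}
Then $\p(E_1)\le4\Lambda g$, and $\p(E_2)\le n\eps^3$ by Lemma~\ref{lem:zeta}(i). Since the clock is independent of $W$, we have $\p(\tau\in\dd s,\,\vartheta=\theta\mid W)\le\Lambda\,\dd s$. Lemma~\ref{lem:zeta}(ii), applied with time origin $b_j\le2$, therefore gives $\p(E_3)\le2\Lambda C_0n\kappa$. So the union of the four events has probability at most $C(n\kappa+g)$.

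We claim that outside this union
\begin{equation}\label{eq:agree}
\sigma^\circ\le\sigma\le\sigma^\circ+2g,\qquad K=K^\circ,\qquad X_\sigma=X^\circ_{\sigma^\circ}.
\end{equation}
As long as $Y$ has not jumped we have $\xi=W$, so there is no alarm, no window ends without a switch, and the switching times of the two processes coincide. By induction on the rings, the states and actions agree on $[0,\sigma^\circ]$. This proves \eqref{eq:agree} if $\tau>T$. Otherwise $\tau<T-2g$ and $X$ is constant on $[\tau,\tau+2g]$, so $\xi=\xi^\circ$ on $[0,\tau+2g]$. The interval $[\tau,\tau+2g]$ contains a whole test interval, whence $\sigma\le\tau+2g<T$. Since $E_3$ does not occur, no $\sigma_j(\xi)$ lies in $[\tau,\sigma]$. Thus $K=K^\circ$, and the claim follows.

Consequently $\sum_k\|\mu_k-\mu_k^\circ\|\le C(n\kappa+g)$, and the expected running costs up to $\sigma$ and $\sigma^\circ$ differ by at most $C(n\kappa+g)$. Also $V^\eps(\mu^\circ_k)\le V(\mu^\circ_k)+\cE^\eps\mu_k^\circ(I)$, and $\sum_k\mu^\circ_k(I)=\E e^{-\beta\sigma^\circ}\le\chi$.

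Let $\bar\rho^\circ_j$ and $\rho_T^\circ$ be the measures associated with the random switching times $\sigma_j^\circ$. Conditioning on $W$ and using \eqref{eq:rho}, we find $\mu_0^\circ=\E\rho^\circ_T$ and $\mu^\circ_j=(\E\bar\rho_j^\circ)B_{a_j}$. The expected running cost of $X^\circ$ up to $\sigma^\circ$ is $\sum_j(\E\bar\rho_j^\circ)(f(\cdot,a_j))$. Lemma~\ref{lem:restart} now yields
\begin{equation}\label{eq:almost}
V^\eps(\nu)\le\sum_{j=1}^n\cC(\E\bar\rho^\circ_j,a_j)+V(\E\rho^\circ_T)+C(n\kappa+g)+\chi\,\cE^\eps .
\end{equation}

\smallskip\noindent\textbf{The shifts $\eta_j$ are negligible.} Write $A_j$ for $A_{a_j}$, and put $P_0=\Id$ and $P_j=e^{\eta_jA_j}e^{-\eta_jA_{j+1}}$. Then
\begin{align*}
\rho^\circ_T&=\nu\,e^{s_1A_1}P_1\,e^{s_2A_2}\cdots P_{n-1}\,e^{s_nA_n},\\
\bar\rho^\circ_j&=\nu\,e^{s_1A_1}P_1\cdots P_{j-2}\,e^{s_{j-1}A_{j-1}}\Bigl[P_{j-1}\int_{\eta_{j-1}}^{s_j+\eta_j}e^{rA_j}\,\dd r\Bigr].
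\end{align*}
In each product the random factors are independent. Since the $\eta_j$ are centered, Taylor's formula gives $\E P_j=\Id+O(w^2)$, and the bracket has mean $\int_0^{s_j}e^{rA_j}\dd r+O(w^2)$. As $nw\le1$, it follows that
\[
\|\E\rho^\circ_T-\rho_T\|\le Cnw^2,\qquad\|\E\bar\rho^\circ_j-\bar\rho_j\|\le C(w^2+s_jnw^2).
\]
These errors add up to at most $Cnw^2\le Cn\kappa$. Inserting them in \eqref{eq:almost} completes the proof.
\end{proof}

\subsection{Upper bounds on the loss}
Lemma~\ref{lem:initial} and Proposition~\ref{prop:stage} give
\begin{equation}\label{eq:fixed}
(1-\chi)\,\cE^\eps\le\sup_{\nu\in\Delta_e}\inf_{\bfs}\bigl[\bar G(\nu,\bfs)-V(\nu)+Cn\kappa\bigr]+Cg ,
\end{equation}
where $\bfs$ ranges over the $2w$-schedules and $n$ is its number of pieces.

\begin{theorem}\label{th:upper}
Let $2\le m\le\infty$. For $\eps$ small, every model in $\mathfrak M_m$ satisfies
\[
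0\le\cE^\eps\le C\min\{m^{1/3}\kappa^{2/3},\kappa^{1/2}\}.
\]
\end{theorem}

\begin{proof}
For $\eps$ small we have $2w\le\kappa^{1/2}\le1/6$ and $g\le\kappa^{2/3}$. Proposition~\ref{prop:round}(i) with $\delta=\kappa^{1/2}$ and \eqref{eq:fixed} give $\cE^\eps\le C\kappa^{1/2}$. This suffices if $m^2\kappa>6^{-3}$, because then $m^{1/3}\kappa^{2/3}\ge6^{-1/2}\kappa^{1/2}$. Otherwise $\delta=(\kappa/m)^{1/3}$ satisfies $m\delta\le1/6$ and $\delta\ge\kappa^{1/2}$. Proposition~\ref{prop:round}(ii) then gives $\cE^\eps\le C(m\delta^2+\kappa/\delta+g)\le Cm^{1/3}\kappa^{2/3}$.
\end{proof}

A loss larger than the detection delay requires both a hidden state and a control that acts on the observed jumps.

\begin{theorem}\label{th:log}
Under Assumption~\ref{hp}, suppose that $h$ is injective, or that $B_a$ does not depend on $a$. Then $\cE^\eps\le C\eps^2\log(1/\eps)$ for $\eps$ small.
\end{theorem}

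\begin{proof}
If $h$ is injective, every $\nu\in\Delta_e$ is a Dirac mass at some $x$, and $\rho_t=\rho_t(I)\nu$. With $H(a)=\cC(\nu,a)-(\beta+\lambda(x,a,I))V(\nu)$ we get
\[
G(\nu,u)-V(\nu)=\int_0^1\rho_t(I)\int_UH(a)\,u_t(\dd a)\,\dd t .
\]
Lemma~\ref{lem:dp} forces $\inf_aH(a)\le0$. On the one-piece schedules $(a,1)$ we have $\bar G=G$, so \eqref{eq:fixed} gives $\cE^\eps\le Cg$.

Now let $B_a=B$ and $\nu\in\Delta_y$. Choose $u$ with $G(\nu,u)\le V(\nu)+g$. Use $u$ until the first alarm or time $T=1$. Put $K=k$ if the alarm occurs at $kg<1$, and $K=0$ otherwise. Let $X^\circ$ be driven by $u$; it is independent of $W$. If $\tau>1$, put $K^\circ=0$. Otherwise put $K^\circ=\lceil\tau/g\rceil$ if the test with this index gives an alarm on the path $\xi^\circ$, and $K^\circ=\lceil\tau/g\rceil+1$ if it does not. Then \eqref{eq:agree} holds outside $E_0\cup E_1$.

As $K^\circ$ is a function of $(W,\tau,\vartheta)$, for $k\ge1$ we have
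\[
\mu_k^\circ=\sum_\theta\int_0^1p_k(t,\theta)\,[\rho_tB]_\theta\,\dd t ,
\]
where $p_k\ge0$, $\sum_kp_k=1$, and $p_k(\cdot,\theta)$ vanishes outside an interval of length $2g$. On this interval $\rho_t$ varies by $O(g)$. Lemma~\ref{lem:basic} thus gives $\sum_{k\ge1}V(\mu^\circ_k)\le\int_0^1V(\rho_tB)\,\dd t+Cg$. Arguing as for \eqref{eq:almost}, we obtain $V^\eps(\nu)\le G(\nu,u)+Cg+\chi\cE^\eps$, and Lemma~\ref{lem:initial} concludes the proof.
\end{proof}

\section{The cost of uncertain jump times}\label{sec:lower}

Throughout this section $U$ is finite, and elements of $\cP(U)$ are regarded as vectors.

\subsection{A lower bound for every noisy control}
For $\alpha,\alpha'\in\cM_+(I)$ let
\[
\Gamma(\alpha,\alpha')=V(\alpha+\alpha')-V(\alpha)-V(\alpha')\ge0 .
\]
This is the value of being told from which of the two measures the state was drawn. By superadditivity and homogeneity,
\begin{equation}\label{eq:gap}
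V(l\alpha+l'\alpha')\ge lV(\alpha)+l'V(\alpha')+(l\wedge l')\,\Gamma(\alpha,\alpha'),\qquad l,l'\ge0 .
\end{equation}
For $0<r\le1/4$, call \emph{cells} the intervals $D_i=((i-1)r,ir]$ with $1\le i\le n=\lfloor1/r\rfloor$.

\begin{proposition}\label{prop:lower}
Let $\nu\in\Delta_y$ and let $\bfu$ be a noisy control. Let $u$ be the random function obtained by evaluating $\bfu$ on the observation $\xi=W$, and let $\rho$ be the corresponding solution of \eqref{eq:rho}. Then
\[
J^\eps(\nu,\bfu)\ge\E\bigl[G(\nu,u)+\cI_r\bigr]-Cr ,
\]
where
\[
\cI_r=\frac1{2r}\sum_{i<n}\ \iint\limits_{D_i\times D_{i+1}}\sum_{a,b}u_s(a)\,u_{s'}(b)\sum_\theta\bigl(1\wedge L^\theta_{s,s'}\bigr)\,\Gamma\bigl([\rho_sB_a]_\theta,[\rho_{s'}B_b]_\theta\bigr)\,\dd s\,\dd s' .
\]
\end{proposition}

\begin{proof}
Up to $\tau$ the control equals $u$, which is independent of the clock. So \eqref{eq:rho} holds conditionally on $W$. In particular the expected cost before $\tau\wedge1$ is the $f$-part of $\E G(\nu,u)$.

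Let $j_t(\phi,x)$ be the expected cost of $\bfu$ after time $t$, discounted to $t$, when $\xi=\phi$ on $[0,t]$ and $X_t=x$. For fixed $\phi$ this is the cost of a noisy control started at $x$. Hence
\begin{equation}\label{eq:j}
\alpha\bigl(j_t(\phi,\cdot)\bigr)\ge V^\eps(\alpha)\ge V(\alpha),\qquad\alpha\in\cM_+(I).
\end{equation}
Thus the expected cost after time $1$ on $\{\tau>1\}$ is at least $\E V(\rho_1)$.

Let $D\subset(0,1]$ be an interval of length at most $2r$, with right endpoint $t$. On $\{\tau\in D\}$ we count only the cost after $t$, and only when the clock does not ring in $(\tau,t]$. In that case $X_t=X_\tau$, and the observation on $[0,t]$ is $\xi^{s,\theta}$, where $s=\tau$ and $\theta$ is the jump of $Y$. Since $f\ge0$, the expected cost after $\tau$ on $\{\tau\in D\}$ is at least $e^{-2(\Lambda+\beta)r}$ times
\[
\sum_\theta\int_D\E\Bigl[[\rho_sB_{u_s}]_\theta\bigl(j_t(\xi^{s,\theta},\cdot)\bigr)\Bigr]\dd s
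=\sum_\theta\E\int_DL^\theta_{s,t}\,[\rho_sB_{u_s}]_\theta\bigl(j_t(W,\cdot)\bigr)\,\dd s
\ge\sum_\theta\E\,V(\alpha^\theta_D),
\]
where $\alpha_D^\theta=\int_DL^\theta_{s,t}\,[\rho_sB_{u_s}]_\theta\,\dd s$. The equality is Girsanov's theorem: the measure $\rho_sB_{u_s}$ depends only on the path up to $s$, where $\xi^{s,\theta}=W$. The inequality is \eqref{eq:j}. Over a partition of $(0,1]$ the expected masses of the $\alpha^\theta_D$ add up to at most $1$. So omitting the factor $e^{-2(\Lambda+\beta)r}$ changes the total by at most $Cr$.

The variable $L^\theta_{s,t}$ has mean $1$ and is independent of the past at time $s$. Jensen's inequality and Lemma~\ref{lem:basic} therefore give
\begin{equation}\label{eq:single}
\sum_\theta\E\,V(\alpha_D^\theta)\ge\E\int_D\sum_au_s(a)\,V(\rho_sB_a)\,\dd s .
\end{equation}
If $D=D_i\cup D_{i+1}$, we can do better by writing
\[
\alpha^\theta_D=\frac1r\iint\limits_{D_i\times D_{i+1}}\sum_{a,b}u_s(a)\,u_{s'}(b)\Bigl(L^\theta_{s,t}[\rho_sB_a]_\theta+L^\theta_{s',t}[\rho_{s'}B_b]_\theta\Bigr)\dd s\,\dd s' .
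\]
Apply Jensen's inequality and then \eqref{eq:gap}, noting that $L^\theta_{s,t}\wedge L^\theta_{s',t}=(1\wedge L^\theta_{s,s'})L^\theta_{s',t}$. Taking expectations removes the factor $L^\theta_{s',t}$. We recover \eqref{eq:single} with an extra term on the right, namely $1/r$ times the expectation of the $i$-th double integral in $\cI_r$.

Finally, partition $(0,1]$ into the intervals $D_i\cup D_{i+1}$ with $i<n$ odd, together with leftover intervals of length at most $r$, and add the bounds. Do the same with $i$ even, and average the two results.
\end{proof}

For $p,p'\in\cP(U)$ let $\dis(p,p')=1-p\cdot p'$. This is the probability that independent draws from $p$ and $p'$ differ, so it satisfies the triangle inequality. Let $\bar u_i$ be the average of $u$ over $D_i$, and set
\begin{equation}\label{eq:di}
\dis_i=\dis(\bar u_i,\bar u_{i+1})=\frac1{r^2}\iint\limits_{D_i\times D_{i+1}}\sum_{a\ne b}u_s(a)\,u_{s'}(b)\,\dd s\,\dd s' .
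\end{equation}
A \emph{block} is a union of at least two consecutive cells. It is \emph{$\eta$-calm} if the sum of the $\dis_i$ over its pairs of adjacent cells is at most $\eta/2$.

\begin{lemma}\label{lem:two}\mbox{}
\begin{enumerate}[(i)]
\item On an $\eta$-calm block, the average of $u_t(a)$ is at least $1-\eta$ for some action $a$.
\item Let $r=\eps^2/\log(1/\eps)$. With probability at least $1/2$, we have $L^\theta_{s,s'}\ge c$ for all $\theta\in\Theta$ and all $0\le s\le s'\le1$ with $s'-s\le2r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The triangle inequality gives $\dis(\bar u_i,\bar u_j)\le\eta$ for all cells $i,j$ of the block; for $i=j$, pass through a neighbouring cell. Averaging over $i$ and $j$, the block average $\bar u$ satisfies $1-\eta\le|\bar u|^2\le\max_a\bar u(a)$.

(ii) By L\'evy's modulus of continuity, with probability tending to one all these increments satisfy $|W_{s'}-W_s|\le C\sqrt{r\log(1/r)}\le C\eps$. Moreover $s'-s\le2\eps^2$.
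\end{proof}

\subsection{Singular arcs}
Write $\ell^u_t=\int_0^tu_s\,\dd s$ for the vector of occupation times. Condition (A) below is quadratic growth in the primitive of the control, the natural order of growth at a singular arc; compare \cite{abdl}. Condition (B) says that the arc mixes actions and that it matters which of them causes an observed jump.

\begin{theorem}\label{th:singular}
Consider a model with finite $U$, and let $\nu\in\Delta_e$. Suppose that there are a measurable $u^*\colon[0,1]\to\cP(U)$, with trajectory $\rho^*$, a constant $c_0>0$ and a closed interval $J\subset[0,1]$ of positive length, such that:
\begin{enumerate}[(A)]
\item $G(\nu,u)\ge V(\nu)+c_0\int_0^1|\ell^u_t-\ell^{u^*}_t|^2\,\dd t$ for every measurable $u\colon[0,1]\to\cP(U)$;
\item for $t\in J$ we have $\max_au^*_t(a)\le1-c_0$, and $\Gamma(\rho^*_tB_a,\rho^*_tB_b)>0$ whenever $a\ne b$.
\end{enumerate}
Then, for $\eps$ small,
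\[
c\,\Bigl(\frac{\eps^2}{\log(1/\eps)}\Bigr)^{2/3}\le V^\eps(\nu)-V(\nu)\le C\kappa^{2/3}.
\]
Here the constants and the threshold for $\eps$ may depend on the model and on $\nu$. In particular $V^\eps(\nu)-V(\nu)=\eps^{4/3+o(1)}$, and the two bounds have the same order if $O$ is in convex position.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{th:upper}. Let $r=\eps^2/\log(1/\eps)$ and $Q=\int_0^1|\ell^u-\ell^{u^*}|^2\dd t$. By Proposition~\ref{prop:lower} and (A), it suffices to show that $Q+\cI_r\ge cr^{2/3}$ on the event of Lemma~\ref{lem:two}(ii).

Integration by parts and Gronwall's lemma in \eqref{eq:rho} give $\sup_t\|\rho_t-\rho_t^*\|\le C\sup_t|\ell^u_t-\ell^{u^*}_t|$. This is at most $CQ^{1/3}$, because occupation times are Lipschitz. The function $\Gamma$ is Lipschitz and is additive over the level sets of $h$. By (B) there is thus $Q_0>0$ such that, if $Q\le Q_0$ and $r$ is small,
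\[
\sum_\theta\Gamma\bigl([\rho_sB_a]_\theta,[\rho_{s'}B_b]_\theta\bigr)\ge c\qquad\text{for }a\ne b,\quad s,s'\in J,\quad|s-s'|\le2r .
\]
If $Q>Q_0$ there is nothing to prove. Otherwise \eqref{eq:di} gives $\cI_r\ge cr\sum\dis_i$, where the sum is over the pairs of adjacent cells in $J$.

Let $\delta\in[r^{1/3},2r^{1/3}]$ be a multiple of $r$. Then $J$ contains at least $c/\delta$ disjoint blocks of length $\delta$. A block that is not $(c_0/2)$-calm contributes at least $cr$ to $\cI_r$. On a $(c_0/2)$-calm block, Lemma~\ref{lem:two}(i) and (B) show that some coordinate of $\ell^u-\ell^{u^*}$ increases by at least $c_0\delta/2$. This coordinate is $1$-Lipschitz, so the block contributes at least $c\delta^3\ge cr$ to $Q$. Hence $Q+\cI_r\ge cr/\delta\ge cr^{2/3}$.
\end{proof}

\subsection{A finite chain and the sharp rate}
To obtain the dependence on $m$ and on the geometry of $O$ we use an explicit model. A hidden register records the current action at random times. Before the observed jump the controller should avoid the recorded action, and afterwards he should repeat it.

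\begin{example}\label{ex}
Let $2\le m<\infty$, $U=\{1,\dots,m\}$, $I=O\times U$ and $h(y',x)=y'$. Choose $y\in O$ and a probability vector $(q_\theta)_{\theta\in\Theta}$. If $O$ is not in convex position, choose them so that $\sum_\theta q_\theta\,\theta=0$; otherwise any choice will do. Under action $a$, the state $(y,x)$ jumps to $(y,a)$ at rate $1$ if $a\ne x$, and to $(y+\theta,a)$ at rate $q_\theta$. States $(y',x)$ with $y'\ne y$ are absorbing. The cost is
\[
f\bigl((y,x),a\bigr)=\ind_{a=x},\qquad f\bigl((y',x),a\bigr)=\ind_{a\ne x}\quad(y'\ne y).
\]
The initial law $\nu$ is uniform on $\{y\}\times U$. For $|O|=m=2$ there are four states.
\end{example}

Put $\gamma=1+\beta$. In this model $\rho_t=e^{-\gamma t}p_t$, where the probability vector $p_t$ solves $\dot p=u-p$. Hence $z_t(a)=p_t(a)-1/m$ satisfies
\begin{equation}\label{eq:z}
\dot z_t(a)=u_t(a)-\tfrac1m-z_t(a),\qquad z_0=0 .
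\end{equation}
If $\alpha$ is carried by one absorbing level, then $\beta V(\alpha)$ is the mass of $\alpha$ minus its largest atom. Therefore $V(\rho_tB_a)=0$, and
\begin{equation}\label{eq:exgap}
\Gamma\bigl([\rho_sB_a]_\theta,[\rho_{s'}B_b]_\theta\bigr)\ge q_\theta\,e^{-\gamma}/\beta\qquad\text{for }a\ne b,\quad s,s'\in[0,1].
\end{equation}

\begin{proposition}\label{prop:example}
In Example~\ref{ex} we have $V(\nu)=1/(m\gamma)$, and no noise-free control attains this value. Moreover, for every measurable $u\colon[0,1]\to\cP(U)$,
\begin{equation}\label{eq:growth}
G(\nu,u)\ge V(\nu)+e^{-\gamma}\int_0^1|z_t|^2\,\dd t .
\end{equation}
\end{proposition}

\begin{proof}
We have $p\cdot u=|p|^2+p\cdot\dot p$ and $|p|^2=1/m+|z|^2$. So, for any initial vector $p_0$ and any $T\le\infty$,
\begin{equation}\label{eq:identity}
\int_0^Te^{-\gamma t}\,p_t\cdot u_t\,\dd t=\frac{1-e^{-\gamma T}}{m\gamma}+\frac{e^{-\gamma T}|z_T|^2-|z_0|^2}2+\Bigl(1+\frac\gamma2\Bigr)\int_0^Te^{-\gamma t}|z_t|^2\,\dd t .
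\end{equation}
For $T=\infty$ the left side is the expected cost before $\tau$. Hence $V(p_0)\ge1/(m\gamma)-|z_0|^2/2$.

Start now from $\nu$. Cycle through the actions with equal durations, and after $\tau$ keep the action in force at $\tau$. No cost is incurred after $\tau$, and $z\to0$ uniformly as the period tends to zero. Thus $V(\nu)=1/(m\gamma)$. Inequality \eqref{eq:growth} follows from \eqref{eq:identity} with $T=1$ and the bound $V(\rho_1)\ge e^{-\gamma}\bigl(1/(m\gamma)-|z_1|^2/2\bigr)$.

An optimal control would have $z\equiv0$, so before $\tau$ it would be uniform at almost every time. The register after $\tau$ would then be uniform and independent of the path of $Y$. The expected cost after $\tau$ would be $(1-1/m)/(\beta\gamma)>0$, a contradiction.
\end{proof}

Since $\ell^u_t(a)-t/m=z_t(a)+\int_0^tz_s(a)\,\dd s$, the example satisfies (A) and (B) with $u^*$ uniform.

\begin{rem}\label{rem:calvia}
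Theorems 4.4 and 4.6 of \cite{calvia} together yield an optimal admissible control for the noise-free problem; see the proof of Theorem 4.7 there. Example~\ref{ex} satisfies their assumptions, so this conclusion does not hold in general. The step that fails is in \cite[Theorem 4.3]{calvia}, where the post-jump law of the filter under a relaxed control is taken to be the average of the laws under the single actions. In the example this average is carried by Dirac masses, whereas under the uniform control the filter jumps to a uniform distribution. Our proofs do not use these results.
\end{rem}

\begin{lemma}\label{lem:interp}
Let $u\colon[0,1]\to\cP(\{1,\dots,m\})$ be measurable, with $m\ge2$, and let $z$ solve \eqref{eq:z}. If $r$ is smaller than an absolute constant, then
\[
\int_0^1|z_t|^2\,\dd t+r\sum_{i<n}\dis_i\ge c\,\min\{m^{1/3}r^{2/3},r^{1/2}\}
\]
with an absolute constant $c>0$.
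\end{lemma}

\begin{proof}
Let $\delta_*=\max\{(r/m)^{1/3},r^{1/2}\}$, and let $\delta\in[\delta_*,2\delta_*]$ be a multiple of $r$. For small $r$ we have $2r\le\delta\le1/16$. Take at least $1/(4\delta)$ disjoint blocks of length $\delta$ in $(0,1/2]$. If at least half of them are not $\frac14$-calm, then $r\sum\dis_i\ge cr/\delta_*$, which is the claim.

Suppose instead that at least half are $\frac14$-calm. Put $\psi(x)=\min\{x^2,\delta^2\}$ and $\Psi(x)=\int_0^x\psi$. On a calm block some action $a$ has average weight at least $3/4$. We claim that the integral of $\psi(z_t(a))\,u_t(a)$ over the block is at least $c\delta^3$. Note that $|\dot z(a)|\le1$ and $\dot z(a)\le u(a)$. If $|z(a)|\ge2\delta$ somewhere on the block, then $\psi(z(a))=\delta^2$ on all of it, and the claim is clear. Otherwise \eqref{eq:z} shows that $z(a)$ increases over the block by at least $\delta(\frac34-\frac12-2\delta)\ge\delta/8$. The integral is at least the increment of $\Psi(z(a))$, hence at least $\int_{-\delta/16}^{\delta/16}x^2\,\dd x$. This proves the claim.

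Let $Q=\int_0^1|z_t|^2\dd t$, and choose $T\in[1/2,1]$ with $|z_T|^2\le2Q$. Sum over the calm blocks, and use \eqref{eq:z} together with $\psi(x)\le x^2$ and $|\Psi(x)|\le|x|\psi(x)\le\delta x^2$. This gives
\begin{align*}
c\delta^2&\le\sum_a\int_0^T\psi(z_t(a))\,u_t(a)\,\dd t\\
&=\sum_a\Bigl[\Psi(z_T(a))+\int_0^T\psi(z_t(a))\Bigl(\frac1m+z_t(a)\Bigr)\dd t\Bigr]\le\Bigl(\frac1m+3\delta\Bigr)Q .
\end{align*}
Hence $Q\ge c\min\{m\delta^2,\delta\}\ge c\min\{m^{1/3}r^{2/3},r^{1/2}\}$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Sharp rate]\label{th:main}
Let $O\subset\R^d$ be finite with $|O|\ge2$, let $\beta>0$ and $\Lambda\ge2$, and define $\kappa$ by \eqref{eq:kappa}. There are $c,C,\eps_0>0$, depending only on $(O,\beta,\Lambda)$, such that for all $2\le m\le\infty$ and $0<\eps\le\eps_0$
\[
c\,\min\{m^{1/3}\kappa^{2/3},\kappa^{1/2}\}\le\sup_{\mathfrak M_m}\ \sup_{\mu\in\cP(I)}\bigl[V^\eps(\mu)-V(\mu)\bigr]\le C\,\min\{m^{1/3}\kappa^{2/3},\kappa^{1/2}\}.
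\]
For finite $m$, the lower bound holds for the model and initial law of Example~\ref{ex}, which do not depend on $\eps$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For the lower bound, consider Example~\ref{ex} and take $r=\kappa$. We claim that, on an event of probability at least $1/2$,
\[
\sum_\theta q_\theta\bigl(1\wedge L^\theta_{s,s'}\bigr)\ge c\qquad\text{for all }0\le s\le s'\le1\text{ with }s'-s\le2r .
\]
If $O$ is in convex position, this is Lemma~\ref{lem:two}(ii). Otherwise $r=\eps^2$ and $\sum_\theta q_\theta\theta=0$. So, on every path, some $\theta$ with $q_\theta>0$ satisfies $\theta\cdot(W_{s'}-W_s)\ge0$, and for this $\theta$ we have $L^\theta_{s,s'}\ge e^{-|\theta|^2}$.

On this event, \eqref{eq:di} and \eqref{eq:exgap} give $\cI_r\ge cr\sum_{i<n}\dis_i$. Proposition~\ref{prop:lower}, inequality \eqref{eq:growth} and Lemma~\ref{lem:interp} now show that
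\[
V^\eps(\nu)-V(\nu)\ge c\min\{m^{1/3}\kappa^{2/3},\kappa^{1/2}\}-C\kappa .
\]
The last term is negligible, uniformly in $m$. For $m=\infty$, use the example with $\lceil\kappa^{-1/2}\rceil$ actions.
\end{proof}

\begin{rem}
The controls in Lemma~\ref{lem:initial} and Proposition~\ref{prop:stage} are $U$-valued. The same proof therefore gives Theorem~\ref{th:main} when $V^\eps$ is defined with ordinary controls only. By freezing $W$ and letting $\eps\to0$, it follows that ordinary and relaxed controls give the same noise-free value.
\end{rem}

\begin{rem}
We have determined orders of magnitude only. Whether $\kappa^{-2/3}(V^\eps(\nu)-V(\nu))$ converges in Example~\ref{ex} is left open. So is the case of a continuum of observation values, which \cite{calvia} allows. There small jumps of $Y$ are harder to locate in time, and we expect the rate to depend on how frequent they are.
\end{rem}

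\appendix

\section{Rounding of relaxed controls}\label{app:round}

We prove Proposition~\ref{prop:round}. By Lemma~\ref{lem:dp} it suffices to construct, for a given measurable $u\colon[0,1]\to\cP(U)$, a random $\delta$-schedule such that $\E\bar G(\nu,\bfs)-G(\nu,u)$ is at most $C\delta$ in case (i) and at most $Cm\delta^2$ in case (ii). Let $\rho_t=\nu\Phi_t$ be the trajectory of $u$, where $\dot\Phi_t=\Phi_tA_{u_t}$ and $\Phi_0=\Id$.

\begin{proof}[Proof of Proposition~\ref{prop:round}(i)]
Take $n=\lfloor1/\delta\rfloor$ pieces of length $1/n$. Draw the $a_j$ independently, with law equal to the average $p_j$ of $u$ over the $j$-th piece. Both $\E\exp(A_{a_j}/n)$ and the propagator of $u$ over this piece equal $\Id+A_{p_j}/n+O(\delta^2)$. Hence $\E[\bar\rho_j\mid a_j]=\rho_{t_{j-1}}/n+O(\delta^2)$, and the mean terminal measure is $\rho_1+O(\delta)$. By Jensen's inequality,
\[
\E\,\cC(\bar\rho_j,a_j)\le\frac1n\int_U\cC(\rho_{t_{j-1}},a)\,p_j(\dd a)+C\delta^2\le\int_{t_{j-1}}^{t_j}\!\int_U\cC(\rho_t,a)\,u_t(\dd a)\,\dd t+C\delta^2 .
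\]
Sum over $j$ and apply Jensen's inequality to the terminal term.
\end{proof}

For part (ii) we cannot expand $\cC$ to second order, because it is only concave and Lipschitz. Instead we arrange that each piece is centered, in conditional mean, at a point of the original trajectory.

Let $\omega$, $\upsilon$, $x_*$ be independent. The variable $\omega$ has a fixed smooth density $\pi$ with compact support in $(1/2,1)$, while $\upsilon$ is uniform on $[0,1]$ and $x_*$ is uniform on $[0,2\delta]$. Put $D=\delta/\omega\in(\delta,2\delta)$. For $x\ge2\delta$, let $S(x)$ be the point of the lattice $D(\upsilon+\mathbb Z)$ nearest to $x$, with ties resolved upwards. For $0\le x<2\delta$, let $S(x)=S(2\delta)\ind_{x\ge x_*}$. Then $S$ is a nondecreasing step function with $S(0)=0$, whose jumps $\Delta S$ lie in $[\delta,3\delta]$. A given point is almost surely not a jump of $S$. The error $e(x)=S(x)-x$ satisfies
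\begin{equation}\label{eq:unbiased}
|e(x)|\le3\delta,\qquad\E\,e(x)=0\qquad(x\ge0).
\end{equation}
For $x<2\delta$, let $\E^x$ refer to the law obtained by setting $x_*=x$, and put $D_x=2\delta$. For $x>2\delta$, let $\E^x$ refer to the law obtained by choosing $\upsilon$, given $D$, so that $x$ is a midpoint of the lattice, and put $D_x=D$. In both cases the remaining variables keep their laws.

\begin{lemma}\label{lem:palm}
For every measurable $H\ge0$,
\begin{equation}\label{eq:campbell}
\E\sum_{x:\,\Delta S(x)>0}H(x,S)=\int_0^\infty\E^x\bigl[H(x,S)/D_x\bigr]\,\dd x .
\end{equation}
Moreover, with $k(s)=C\delta\min\{1,\delta^2/s^2\}$,
\begin{equation}\label{eq:decay}
|\E^xe(x')|\le k(x-x')+k(x-2\delta)\qquad\text{for }x>2\delta,\quad0\le x'<x .
\end{equation}
\end{lemma}

\begin{proof}
The first jump $x_*$ has density $1/(2\delta)$. Given $D$, the other jumps are the points beyond $2\delta$ of a uniformly shifted lattice of intensity $1/D$. This gives \eqref{eq:campbell}.

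If $2\delta\le x'<x$ and $s=x-x'$, then under $\E^x$ we have $e(x')=D(\{s/D\}-\frac12)$ almost surely, where $\{\cdot\}$ is the fractional part. Hence
\[
\E^xe(x')=\delta\int\bigl(\{\omega s/\delta\}-\tfrac12\bigr)\,\frac{\pi(\omega)}\omega\,\dd\omega .
\]
The function $\{\cdot\}-\frac12$ has a bounded second primitive, so two integrations by parts bound this by $k(s)$. If $x'<2\delta$, then $\E^xe(x')=\frac{x'}{2\delta}\,\E^xe(2\delta)$, and the previous case applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}(ii)]
\textbf{The schedule.} Let $\ell_a(t)=\int_0^tu_s(a)\,\dd s$. Take independent copies $S_a$ of $S$, for $a\in U$, and put $\tilde\ell_a=S_a\circ\ell_a$. A jump $x\le\ell_a(1)$ of $S_a$ produces a jump of $\tilde\ell_a$ at the time $t_a(x)=\min\{t:\ell_a(t)=x\}$. A given time is almost surely not a jump time of $\tilde\ell_a$, so different actions have no common jump time.

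List all these jumps chronologically. Assign to each a piece with the corresponding action, whose duration is the size of the jump. The total duration $\sum_a\tilde\ell_a(1)$ differs from $1$ by at most $3m\delta\le1/2$. So we obtain a $\delta$-schedule.

\smallskip\noindent\textbf{Rounding one action.} For $U'\subset U$, let $\Phi^{U'}$ solve
\[
\Phi^{U'}_t=\Id+\int_{(0,t]}\Phi^{U'}_{s-}\,\sum_{b\in U}N_b(\dd s).
\]
Here $N_b=A_b\,\dd\ell_b$ if $b\notin U'$. If $b\in U'$, then $N_b$ consists of an atom $\exp(\Delta\tilde\ell_b(s)A_b)-\Id$ at each jump time $s$ of $\tilde\ell_b$. Thus $\Phi^\emptyset=\Phi$, and $\Phi^U_t$ is the propagator of the pieces listed up to $t$. Since $m\delta\le1/6$, the total variations of the $N_b$ add up to at most $C$.

Fix $b$ and put $N=\sum_{b'\ne b}N_{b'}$. For a bounded measurable function $\phi$ on $[0,1]$ and a number $v$, define
\[
F_t(\phi,v)=e^{vA_b}+\sum_{i\ge1}\ \int\limits_{0<s_1<\dots<s_i<t}e^{\phi(s_1)A_b}N(\dd s_1)\,e^{(\phi(s_2)-\phi(s_1))A_b}\cdots N(\dd s_i)\,e^{(v-\phi(s_i))A_b}.
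\]
By variation of constants, for $b\notin U'$ and $r\ge0$,
\begin{equation}\label{eq:F}
\Phi^{U'}_{t-}=F_t\bigl(\ell_b,\ell_b(t)\bigr),\qquad\Phi_{t-}^{U'\cup\{b\}}\,e^{rA_b}=F_t\bigl(\tilde\ell_b,\tilde\ell_b(t-)+r\bigr).
\end{equation}
The $i$-th term of the series is an entire function of $(\phi,v)$ for the supremum norm. It is bounded by $C^{i+1}/i!$ on complex arguments with $\|\phi\|_\infty,|v|\le4$. Cauchy's estimates therefore give, for $\|\phi\|_\infty,|v|\le3\delta$,
\begin{equation}\label{eq:taylor}
F_t\bigl(\ell_b+\phi,\ell_b(t)+v\bigr)=\Phi^{U'}_{t-}(\Id+vA_b)+\int_{(0,t)}\phi(s)\,M_t(\dd s)+O(\delta^2).
\end{equation}
The operator-valued measure $M_t$ is obtained by replacing one factor $N(\dd s)$ with $A_bN(\dd s)-N(\dd s)A_b$. It does not depend on $(\phi,v)$, and its variation satisfies $|M_t|\le C|N|$.

Take $\phi=\tilde\ell_b-\ell_b$ and $v=\phi(t)$, and average over $S_b$ with the other $S_a$ fixed. By \eqref{eq:unbiased} the linear terms vanish. So for each fixed $t$ the mean of $\Phi^{U'\cup\{b\}}_{t-}$ is $\Phi^{U'}_{t-}+O(\delta^2)$. Rounding the actions one at a time, we get
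\begin{equation}\label{eq:terminal}
\E\,\Phi^U_1=\Phi_1+O(m\delta^2).
\end{equation}

\smallskip\noindent\textbf{The running cost.} Fix $a$ and $x\in(0,\ell_a(1))$, and put $t=t_a(x)$. Let $\E^{a,x}$ be the expectation under which $S_a$ has the law of $\E^x$ and the other copies are unchanged. Set
\[
Q_{a,x}=\Phi^U_{t-}\,\frac1{D_x}\int_0^{\Delta S_a(x)}e^{rA_a}\,\dd r .
\]
The piece created by this jump has $\bar\rho_j=D_x\,\nu Q_{a,x}$. By \eqref{eq:campbell}, homogeneity and Jensen's inequality,
\begin{equation}\label{eq:running}
\E\sum_j\cC(\bar\rho_j,a_j)\le\sum_a\int_0^{\ell_a(1)}\cC\bigl(\nu\,\E^{a,x}Q_{a,x},\,a\bigr)\,\dd x .
\end{equation}
Average over the $S_b$ with $b\ne a$ as above, and then use \eqref{eq:F} with $b=a$ and $U'=\emptyset$. This gives
\[
\E^{a,x}Q_{a,x}=\E^x\Bigl[\frac1{D_x}\int_{S(x-)}^{S(x)}F_t(S\circ\ell_a,v)\,\dd v\Bigr]+O(m\delta^2).
\]
In \eqref{eq:taylor} the measure $M_t$ is now deterministic, with $|M_t|(\dd s)\le C\,\dd s$.

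If $x<2\delta$, then $\E^x[\Delta S(x)/D_x]=1$, so $\E^{a,x}Q_{a,x}=\Phi_t+O(\delta)$. If $x>2\delta$, the interval of integration has length $D_x$ and midpoint $x$. The term linear in $v-x$ then vanishes, and \eqref{eq:decay} yields
\[
\bigl\|\E^{a,x}Q_{a,x}-\Phi_t\bigr\|\le Cm\delta^2+C\int_0^1\ind_{\ell_a(s)<x}\bigl[k(x-\ell_a(s))+k(x-2\delta)\bigr]\dd s .
\]
Since $\int_0^\infty k\le C\delta^2$ and $\sum_a\ell_a(1)=1$, Fubini's theorem gives
\[
\sum_a\int_0^{\ell_a(1)}\bigl\|\E^{a,x}Q_{a,x}-\Phi_{t_a(x)}\bigr\|\,\dd x\le Cm\delta^2 .
\]
By the change of variables $x=\ell_a(t)$, the right side of \eqref{eq:running} is thus at most
\[
\sum_a\int_0^1\cC(\rho_t,a)\,u_t(a)\,\dd t+Cm\delta^2 .
\]
Finally, $\E V(\nu\Phi^U_1)\le V(\rho_1)+Cm\delta^2$ by Jensen's inequality and \eqref{eq:terminal}.
\end{proof}

\section{Small values of the Shiryaev--Roberts statistic}\label{app:zeta}

\begin{proof}[Proof of Lemma~\ref{lem:zeta}(i)]
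By Brownian scaling, the process $(\eps^{-2}R_{\eps^2t})_{t\ge0}$ has the law of $\sum_\theta\tilde R^\theta_t$, where
\[
\tilde R^\theta_t=\eps^{-2}\tilde L^\theta_{0,t}+\int_0^t\tilde L^\theta_{s,t}\,\dd s,\qquad\tilde L^\theta_{s,t}=e^{\theta\cdot(W_t-W_s)-|\theta|^2(t-s)/2}.
\]
The window becomes $[0,\eps^{-1/2}]$. Put $l=\eps^{-1/8}$ and $n=\lfloor\eps^{-3/8}\rfloor$. For $1\le k\le n$ write $\sum_\theta\tilde R^\theta_{kl}=P_k+Q_k$, with
\[
P_k=\sum_\theta\tilde R^\theta_{(k-1)l}\,\tilde L^\theta_{(k-1)l,kl},\qquad Q_k=\sum_\theta\int_{(k-1)l}^{kl}\tilde L^\theta_{s,kl}\,\dd s .
\]
On the window $\E\tilde R^\theta_t\le2\eps^{-2}$, and $\E(\tilde L^\theta_{0,l})^{1/2}=e^{-|\theta|^2l/8}$. By independence of increments, $\E P_k^{1/2}\le C\eps^{-1}e^{-cl}$. Markov's inequality gives $\p(\max_kP_k>\eps)=o(\eps^3)$.

The $Q_k$ are independent and identically distributed. By time reversal, each is stochastically smaller than
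\[
\Xi(W)=\sum_\theta\int_0^\infty e^{\theta\cdot W_s-|\theta|^2s/2}\,\dd s ,
\]
which is almost surely finite. We claim that
\begin{equation}\label{eq:small}
\p\bigl(\Xi(W)\le C\kappa/\eps^2\bigr)\ge\tfrac14\,\eps^{1/8}.
\end{equation}
If $\kappa=\eps^2$, it suffices to take for $C$ a median of $\Xi(W)$.

Suppose that $O$ is in convex position. Then there is $v\in\R^d$ with $\theta\cdot v\ge1$ for all $\theta\in\Theta$. Let $H$ be the set of paths $\phi$ such that $e^{\theta\cdot\phi_s-|\theta|^2s/2}\le2|O|$ for all $s$ and $\theta$. Doob's maximal inequality gives $\p(W\in H)\ge1/2$. For $b>0$ put $\varphi_s=-2v\log(1+s/b)$, so that $\int_0^\infty|\dot\varphi_s|^2\dd s=4|v|^2/b$. If $W\in\varphi+H$, then
\[
\Xi(W)\le2|O|^2\int_0^\infty(1+s/b)^{-2}\,\dd s=2|O|^2b .
\]
The Cameron--Martin formula and the Cauchy--Schwarz inequality give
\[
\p(W\in\varphi+H)\ge\p(W\in H)^2\,e^{-4|v|^2/b}\ge\tfrac14\,e^{-4|v|^2/b}.
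\]
The choice $b=32|v|^2/\log(1/\eps)$ proves \eqref{eq:small}.

By \eqref{eq:small}, all the $Q_k$ exceed $C\kappa/\eps^2$ with probability at most $\exp(-n\eps^{1/8}/4)=o(\eps^3)$. Since $\eps\le\kappa/\eps^2$, the assertion follows with $C_0=C+1$.
\end{proof}

\end{document}
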